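# Unsupervised Aggregation below the Spectral Threshold: Low-Degree and Minimax Limits with Adversarial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained models can be combined without labels by extracting the signal that their predictions share. Duan (2025) studied this task in a scale-free rank-one model with heteroskedastic Gaussian noise, where the numbers of models and subjects have limiting ratio $\alpha$. The guarantee obtained there requires the signal strength $\lambda$ to satisfy the spectral condition $\Lambda=\alpha\lambda^4>1$. We study how far this requirement can be lowered when the total loading of negatively oriented (adversarial) models is at most $p<1$ times that of the others.

We find an explicit curve $\Lambda_c(p)$ that runs from $1/e$ to $1$. Above it, an approximate message passing algorithm attains an accuracy bounded away from zero, uniformly in the share of useless models and the distribution of noise levels. Below it, we construct instances on which polynomial estimators, of degree up to a small multiple of the sample size, have arbitrarily small accuracy. Without computational restrictions there is no threshold: the minimax accuracy is always positive. We compute it, including the constant, as $\Lambda\to0$ with $\alpha\lambda^2$ bounded. All results assume delocalized signals and take the dimensions to infinity first.

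## 1 Introduction

Public repositories often hold dozens of pre-trained models for one outcome, and a practitioner who applies them to a new population may have no labels with which to compare them. Unsupervised aggregation learns weights from the agreement among their predictions (Parisi et al., 2014; Dror et al., 2017). Duan (2025) allowed the models to have unknown scales, unequal noise levels, and in some cases no signal at all. The resulting method, U-aggregation, stabilizes the variances and then runs approximate message passing (AMP) from a spectral initialization. Its accuracy is characterized when $\Lambda=\alpha\lambda^4>1$. That paper describes this Baik–Ben Arous–Péché (BBP) condition (Baik et al., 2005) as the minimum needed for estimation.

A spectral method ignores the fact that the models were trained to agree with the outcome. Plain averaging uses this fact, but its accuracy vanishes as informative models become rare. Nor can every model be assumed to point the right way: the polygenic scores in Duan (2025, Section 5.1) have correlations with the trait between $-0.1$ and $0.4$. We call a model *adversarial* if its loading is negative, and assume that the negative loadings total at most $p$ times the positive ones. A related condition fixes the global sign in crowdsourcing (Bonald and Combes, 2017). We ask which signal strengths then permit a guarantee that is uniform over the sparsity and the noise levels.

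The closest worst-case result is due to Montanari and Richard (2016), who showed that non-negative PCA has such a guarantee above $\Lambda=1/2$ when $p=0$. For a sparse spike with one known positive value, message passing succeeds above $1/e$ (Deshpande and Montanari, 2015; Hajek et al., 2018), and in the symmetric model low-degree polynomials fail below it (Sohn and Wein, 2025). We claim no novelty for that constant. Ma and Kunisky (2025) allow entries of both signs and analyze a modified spectral method for a given entry distribution. For a known prior, the Bayes and AMP errors are well understood (Lesieur et al., 2017; Miolane, 2017), and Fu et al. (2026) study the optimality of AMP among polynomials of sublinear degree. The minimax rates of Cai et al. (2021) for non-negative PCA hold up to constants, and so do not describe the accuracy below the spectral threshold.

In this study we work in Duan's Gaussian model with proportional dimensions and obtain three results. For $0<p<1$, define
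$$
\Lambda_c(p)=\max_{x,y\ge0}\frac{(x+py)^2}{N(x,y)},\qquad N(x,y)=e^{x^2}-2pe^{-xy}+p^2e^{y^2}. \tag{1}
$$
First, when $\Lambda>\Lambda_c(p)$, a single AMP nonlinearity gives a uniform guarantee for all loading distributions obeying the constraint. Second, when $\Lambda<\Lambda_c(p)$, no choice of nonlinearities does so, and neither do polynomials of small linear degree. Third, the minimax cosine similarity over all estimators is positive for every $\lambda$. For fixed $\alpha$ and $p$, its square is asymptotic, as $\lambda\to0$, to
$$
\Big(\frac{1-p}{1+p}\Big)^2\frac{\alpha^2\lambda^6}{18\log(1/\lambda)}. \tag{2}
$$
To our knowledge the curve (1) is new, and (2) is new even for $p=0$. Proofs are in the Supplement.

## 2 Method

### 2.1 Notation and problem set-up

We write $\|\cdot\|$ for Euclidean and operator norms and $\cos(\cdot,\cdot)$ for cosine similarity. Throughout, $G$ is a standard normal variable independent of everything else.

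In the model of Duan (2025), the predictions of model $i$ for $n$ subjects are
$$
\mathbf Y_i=c_i(u_i\mathbf v+\sigma_i\mathbf F\mathbf w_i),\qquad i=1,\dots,d. \tag{3}
$$
Here $\mathbf v$ is the true risk, $c_i\ne0$ is an unknown scale, $u_i$ is zero or a common positive value, $\mathbf F=\mathrm{diag}(f_j^{1/2})$, and the $\mathbf w_i\sim\mathcal N(0,\mathbf I/n)$ are independent. Equivalently,
$$
Y_{ij}=|c_i|\sigma_if_j^{1/2}X_{ij},\qquad \mathbf X=\frac\lambda n\mathbf a\mathbf b^\top+\mathbf W, \tag{4}
$$
where $\mathbf W$ has independent $\mathcal N(0,1/n)$ entries and
$$
a_i\propto \mathrm{sign}(c_i)u_i/\sigma_i,\qquad b_j\propto v_j/f_j^{1/2}.
$$
The proportionality constants are positive and make the mean squares of the entries tend to one. Up to scaling, $\mathbf b$ is the stabilized risk vector of Duan (2025, Theorem 3.3). As there, the accuracy of an estimator $\hat{\mathbf b}$ is $\cos(\hat{\mathbf b},\mathbf b)$.

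With $d/n\to\alpha$, put
$$
S=\alpha\lambda^2,\qquad \Lambda=\alpha\lambda^4 .
$$
The BBP condition is $\Lambda>1$. The oracle aggregate $\mathbf X^\top\mathbf a$ has limiting squared accuracy $S/(1+S)$.

### 2.2 Variance stabilization using row and column norms

Under our assumptions the signal is small in every row and column, so a simple normalization suffices.

> **Algorithm 1.** *Input:* $\mathbf Y$ and a held-out set $H$ of at most $\lceil n^{2/3}\rceil$ subjects, empty by default.
>
> 1. Divide each row by the norm of its entries outside $H$.
> 2. Rescale each column to have norm $\sqrt{d/n}$.
>
> *Output:* the resulting matrix $\tilde{\mathbf X}$.

### 2.3 Signal recovery using a two-exponential nonlinearity

We start AMP from equal weights. Call a function *admissible* if it is Lipschitz, piecewise continuously differentiable and not identically zero.

> **Algorithm 2.** *Input:* $\tilde{\mathbf X}$ and admissible functions $g_0,\dots,g_{L-1}$.
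>
> Set $\mathbf a^0=\mathbf 1$, $\mathbf b^{-1}=\mathbf 0$ and $\mathsf c_0=0$. For $t=0,\dots,L$, compute
> $$\mathbf y^t=\tilde{\mathbf X}^\top\mathbf a^t-\mathsf c_t\mathbf b^{t-1},\qquad \rho_t=\|\mathbf y^t\|/\sqrt n,\qquad \mathbf b^t=\mathbf y^t/\rho_t,$$
> and, if $t<L$,
> $$\mathbf z^t=\tilde{\mathbf X}\mathbf b^t-\mathbf a^t/\rho_t,\qquad \mathbf a^{t+1}=g_t(\mathbf z^t),\qquad \mathsf c_{t+1}=\frac1n\sum_i g_t'(z_i^t).$$
>
> *Output:* $\mathbf b^L$.

Let $(x,y)$ attain the maximum in (1), and put
$$
g(z)=e^{xz-x^2/2}-p\,e^{-yz-y^2/2}. \tag{5}
$$
We use the version $g^{K}$ of (5) whose slope is capped at $K$. It is defined by $(g^K)'=\min(g',K)$ and $\mathbb Eg^K(G)=1-p$. The first term of (5) is an exponential nonlinearity of the kind used by Deshpande and Montanari (2015). The second gives negative weight to models that oppose the current consensus.

## 3 Theoretical Properties

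### 3.1 Uniform accuracy above the critical curve

Fix $\lambda>0$ and a sequence $d=d(n)$. We assume:

**(B1)** $d/n\to\alpha\in(0,\infty)$.

**(B2)** For some $C_0$, we have $C_0^{-1}\le f_j\le C_0$, $\max_i|a_i|\le C_0$ and $\max_j|b_j|\le C_0\sqrt{\log n}$.

**(B3)** The empirical distributions of $\mathbf a$ and $\mathbf b$ converge weakly, together with their second moments, to the laws of variables $A$ and $B$ with $\mathbb EA^2=\mathbb EB^2=1$.

**(B4)** The negative and positive parts of $A$ satisfy $\mathbb EA_-\le p\,\mathbb EA_+$.

Let $\mathcal C_p$ be the class of deterministic parameter sequences satisfying (B1)–(B4). The constant $C_0$ and the two laws may vary over the class. Write $\omega=\mathbb P(A\ne0)$ for the share of informative models, and $r=(1-p)/(1+p)$. Condition (B4) is equivalent to $\mathbb EA\ge r\,\mathbb E|A|$.

By Lemma S2, $\cos(\mathbf b^t,\mathbf b)$ converges in probability to a constant $\kappa_t$. The equally weighted average has $\kappa_0^2\le S(\mathbb EA)^2\le S\omega$, so it has no uniform guarantee.

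**Theorem 3.1.** *Let $0<p<1$ and $\Lambda>\Lambda_c(p)$. There are constants $K,C,\kappa>0$, depending only on $(p,\lambda,\alpha)$, such that the following hold for every sequence in $\mathcal C_p$ and every fixed $L\ge C\log(2/\mathbb EA)$.*

*(i) With $g_0=\dots=g_{L-1}=g^K$, we have $\kappa_L\ge\kappa$.*

*(ii) Suppose $\omega\le\bar\omega<1$, and run one more iteration with soft thresholding at level $\sqrt{2\log(1/\bar\omega)}$. Then $\kappa_{L+1}>0$ and*
$$
\kappa_{L+1}^2\ge\frac S{1+S}\big\{1-C\bar\omega\log(e/\bar\omega)\big\}.
$$

Thus, when informative models are rare, oracle accuracy is approached strictly below the BBP threshold. The curve satisfies $1/e<\Lambda_c(p)<1$, with limits $1/e$ as $p\to0$ and $1$ as $p\to1$ (Section S2). Some approximate values follow.

| $p$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| $\Lambda_c(p)$ | 0.38 | 0.48 | 0.62 | 0.80 | 0.93 |

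### 3.2 Lower bounds below the critical curve

Given $x,y>0$ and a small $\mu>0$, let $A$ be zero except that
$$
\mathbb P\Big(A=\frac x\mu\Big)=\frac{\mu^2}{x(x+py)},\qquad \mathbb P\Big(A=-\frac y\mu\Big)=\frac{p\mu^2}{y(x+py)}. \tag{6}
$$
Then $\mathbb EA^2=1$, (B4) holds with equality, and $\omega$ is a constant multiple of $\mu^2$. Let $B$ take each of the values $\pm\eta^{-1/2}$ with probability $\eta/2$, and be zero otherwise. Draw the entries of $\mathbf a$ and $\mathbf b$ independently from these laws.

All our hard instances have $f_j=1$, a limiting share $\omega\in(0,1)$ of informative models, and nonzero $|a_i|$ bounded above and below. They arise from (3) with bounded noise levels, as Duan requires. Indeed, with $s$ informative models, give these $u_i=s^{-1/2}$ and $\sigma_i=\sqrt{n/s}/|a_i|$, and give the others $\sigma_i=1$. Taking $\mathbf v=\lambda\mathbf b/\sqrt n$ and $c_i=\pm1/\sigma_i$ then yields $\mathbf Y=\mathbf X$.

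**Theorem 3.2.** *Let $0<p<1$, and let $x,y>0$ satisfy $\Lambda<(x+py)^2/N(x,y)$. Such a pair exists whenever $\Lambda<\Lambda_c(p)$. There are $\eta,\omega_0,c,C>0$, depending only on $(p,x,y,\lambda,\alpha)$, such that the instance above has the following properties for every fixed $\omega\le\omega_0$.*

*(i) For all large $n$, every map $\mathbf q:\mathbb R^{d\times n}\to\mathbb R^n$ whose coordinates are polynomials of degree at most $c\omega^2n$ satisfies*
$$
\big(\mathbb E\langle\mathbf q(\mathbf X),\mathbf b\rangle\big)^2\le C\omega\;\mathbb E\|\mathbf q(\mathbf X)\|^2\,\mathbb E\|\mathbf b\|^2 .
$$

*(ii) For every $L$ and all admissible $g_t$, Algorithm 2 has $\kappa_L^2\le C\omega$.*

Part (ii) shows that $\Lambda_c(p)$ is the exact threshold for a uniform guarantee from Algorithm 2, even when the law of $A$ is known. Part (i) is a lower bound in the framework of Schramm and Wein (2022). It is evidence, though not a proof, that other efficient methods also fail.

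The theorem also explains the form of (B4). Take $1-p=\epsilon^2$, and let $(x,y)$ be $(\epsilon,\epsilon^2)$ or $(\epsilon^2,\epsilon)$. By (9) below, $(x+py)^2/N\to1$ as $\epsilon\to0$. In the first case $\mathbb EA_-^2\to0$, and in the second $\mathbb P(A<0)/\mathbb P(A>0)\to0$. So limiting only the squared loadings of adversarial models, or only their relative number, does not move the low-degree threshold below $1$.

### 3.3 Minimax accuracy without computational constraints

Define
$$
\mathcal R_p=\sup_{\hat{\mathbf b}}\ \inf_{\mathcal C_p}\ \liminf_{n\to\infty}\ \mathbb E\cos(\hat{\mathbf b},\mathbf b).
$$
The supremum is over all sequences of possibly randomized estimators based on $\mathbf Y$. They may depend on $(p,\lambda,\alpha)$.

**Theorem 3.3.** *Fix $0\le p<1$. Then $\mathcal R_p>0$ for all $\lambda,\alpha>0$. Moreover, for each $\bar S<\infty$, as $\Lambda\to0$ and uniformly over $S\le\bar S$,*
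$$
\mathcal R_p^2=(1+o(1))\Big(\frac{1-p}{1+p}\Big)^2\,\frac{\big(\sqrt{S(1+S)}-\operatorname{arsinh}\sqrt S\big)^2}{2\alpha\log(1/\Lambda)}. \tag{7}
$$

The numerator of the last fraction is asymptotic to $4S^3/9$ as $S\to0$, which gives (2). The estimator behind (7) searches exhaustively for a small group of strongly agreeing models, and averages all models if it finds none.

The asymptotically least favorable ensembles are heteroskedastic. Their noise levels are graded so that, for every $k$, the best $k$ models fall just short of being found by the search. For small $S$, this makes the noise level of the $i$th best model proportional to $i^{1/4}$. By contrast, the worst case for the non-negative PCA estimator has equal nonzero loadings (Montanari and Richard, 2016).

## 4 Discussion

A bound on the total adversarial loading lowers the signal strength needed for uniformly accurate aggregation from $\Lambda=1$ to $\Lambda_c(p)$. Algorithm 2 and low-degree polynomials can go no further. Unrestricted estimators face no threshold, and their best guarantee at low signal strength is (7).

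Our results let $n\to\infty$ before $\omega\to0$, so they do not cover a sublinear number of informative models. They assume independent Gaussian noise and a known bound $p$. We have not studied finite-sample performance, and the exact value of $\mathcal R_p$ at fixed $\Lambda$ remains open.

## Supplement: Proofs

### S1 Variance stabilization and state evolution

**Lemma S1.** *Under (B1)–(B3), if $H$ is independent of $\mathbf W$, then $\|\tilde{\mathbf X}-\mathbf X\|=O_P(\epsilon_n)$, where $\epsilon_n=\sqrt{\log n/n}$.*

*Proof.* Put $R_i^2=\sum_{j\notin H}f_jX_{ij}^2$ and $\bar f=n^{-1}\sum_{j\notin H}f_j$. The unknown scales cancel, leaving
$$
\tilde X_{ij}=\sqrt{d/n}\,\frac{X_{ij}/R_i}{(\sum_kX_{kj}^2/R_k^2)^{1/2}} .
$$
Each row and column of $\lambda\mathbf a\mathbf b^\top/n$ has norm $O(\epsilon_n)$. Bernstein's inequality and a union bound therefore give $R_i^2=\bar f(1+O_P(\epsilon_n))$ and $\sum_kX_{kj}^2=(d/n)(1+O_P(\epsilon_n))$, uniformly in $i,j$. Hence $\tilde{\mathbf X}=\mathbf D_1\mathbf X\mathbf D_2$ with $\|\mathbf D_l-\mathbf I\|=O_P(\epsilon_n)$. Finally, $\|\mathbf X\|=O_P(1)$. ∎

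**Lemma S2.** *Under (B1)–(B3), $\cos(\mathbf b^t,\mathbf b)\to\kappa_t$ in probability, where $A_0=1$ and*
$$
\frac{\kappa_t}{\sqrt{1-\kappa_t^2}}=\sqrt S\,\frac{\mathbb E[AA_t]}{(\mathbb EA_t^2)^{1/2}},\qquad A_{t+1}=g_t(\lambda\kappa_tA+G). \tag{8}
$$

*Proof.* We use the following form of state evolution (Bayati and Montanari, 2011; Berthier et al., 2020). Let $\chi_t,\phi_t:\mathbb R^2\to\mathbb R$ be Lipschitz. Put $A_0=1$, $s_t^2=\alpha\mathbb EA_t^2$, $\tau_t^2=\mathbb E\chi_t(s_tG,B)^2$ and $A_{t+1}=\phi_t(\tau_tG,A)$, and suppose $s_t,\tau_t>0$. Starting from $\bar{\mathbf a}^0=\mathbf 1$, iterate
$$
\bar{\mathbf y}^t=\mathbf W^\top\bar{\mathbf a}^t-\bar{\mathsf c}_t\bar{\mathbf b}^{t-1},\qquad \bar{\mathbf b}^t=\chi_t(\bar{\mathbf y}^t,\mathbf b),
$$
$$
\bar{\mathbf z}^t=\mathbf W\bar{\mathbf b}^t-\mathbb E[\partial_1\chi_t(s_tG,B)]\,\bar{\mathbf a}^t,\qquad \bar{\mathbf a}^{t+1}=\phi_t(\bar{\mathbf z}^t,\mathbf a),
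$$
with $\bar{\mathsf c}_0=0$ and $\bar{\mathsf c}_{t+1}=\alpha\mathbb E\partial_1\phi_t(\tau_tG,A)$. Then the empirical laws of $(\bar y_j^t,b_j)$ and $(\bar z_i^t,a_i)$ converge in probability, in Wasserstein-2 distance, to those of $(s_tG,B)$ and $(\tau_tG,A)$.

Apply this with $m_t=\alpha\lambda\mathbb E[AA_t]$ and
$$
\chi_t(y,b)=\frac{y+m_tb}{(m_t^2+s_t^2)^{1/2}},\qquad \phi_t(z,a)=g_t(z+\lambda\kappa_ta).
$$
Then $\tau_t=1$ and $\kappa_t=m_t/(m_t^2+s_t^2)^{1/2}$.

Write $\approx$ for a Euclidean distance of $o_P(\sqrt n)$. Suppose inductively that $\mathbf a^t\approx\bar{\mathbf a}^t$ and $\mathsf c_t\mathbf b^{t-1}\approx\bar{\mathsf c}_t\bar{\mathbf b}^{t-1}$. Lemma S1 and $\lambda\langle\mathbf a,\mathbf a^t\rangle/n\to m_t$ give $\mathbf y^t\approx\bar{\mathbf y}^t+m_t\mathbf b$. Hence $\rho_t^2\to m_t^2+s_t^2$, $\mathbf b^t\approx\bar{\mathbf b}^t$ and $\langle\mathbf b,\mathbf b^t\rangle/n\to\kappa_t$. It follows that $\mathbf z^t\approx\bar{\mathbf z}^t+\lambda\kappa_t\mathbf a$ and $\mathbf a^{t+1}\approx\bar{\mathbf a}^{t+1}$. The limiting law of $\mathbf z^t$ has a density, and $g_t'$ is bounded and almost everywhere continuous. So $\mathsf c_{t+1}\to\bar{\mathsf c}_{t+1}$, which completes the induction. ∎

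### S2 The critical curve

Expanding the exponentials gives
$$
N(x,y)=\sum_{k\ge0}\frac{(x^k-p(-y)^k)^2}{k!}\ \ge\ (1-p)^2+(x+py)^2+\frac{(x^3+py^3)^2}{6}. \tag{9}
$$
The ratio in (1) thus vanishes at infinity, its maximum is attained, and $\Lambda_c(p)<1$. The choice $(x,y)=(1,0)$ gives $\Lambda_c(p)>1/e$. The choice $x=y=\sqrt{1-p}$ shows that $\Lambda_c(p)\to1$ as $p\to1$. For $p<1/2$ we have $N\ge(1-2p)(e^{x^2}+p^2e^{y^2})$. Hence $x^2/N\le1/(e(1-2p))$ and $p^2y^2/N\le p/(1-2p)$, so $\Lambda_c(p)\to1/e$ as $p\to0$.

The next lemma is a duality argument for a moment problem, in the spirit of Montanari and Richard (2016).

**Lemma S3.** *For each $0<\beta<\Lambda_c(p)^{-1/2}$ there is $K$ such that*
$$
\mathbb E[A\,g^K(\mu A+G)]\ge\beta\mu\,\{\mathbb Eg^K(G)^2\}^{1/2}
$$
*for all $\mu>0$ and all $A$ satisfying $\mathbb EA^2=1$ and (B4).*

*Proof.* Let $(x,y)$ be the maximizer, and put $c_*=N/(x+py)$ and
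$$
\varphi(z)=\mathbb Eg(z+G)=e^{xz}-pe^{-yz}.
$$
Direct calculation gives
$$
\mathbb Eg(G)^2=N=\varphi(x)-p\varphi(-y),\qquad \partial_xN=2\varphi'(x),\qquad \partial_yN=2p\varphi'(-y).
$$
Optimality implies $\varphi'(x)\ge c_*$ and $\varphi'(-y)\ge c_*$, with equality when the corresponding coordinate is positive. By (9), $\varphi'(0)=x+py<c_*$. So $x,y>0$ and both equalities hold.

Put $\psi(z)=\varphi(z)-c_*z$. Since $\varphi'$ is strictly convex, $\psi'<0$ exactly on $(-y,x)$. Moreover,
$$
\psi(x)=p\,\psi(-y),\qquad \psi(-y)>\psi(0)=1-p>0 .
$$

Fix $\delta>0$ and let $\varphi_K(z)=\mathbb Eg^K(z+G)$. We claim that $\varphi_K'\ge\min(\varphi',c_*)-\delta$ on $\mathbb R$ for large $K$. The function $g'$ is positive, and exceeds $2c_*$ outside some interval $[-z_0,z_0]$. So for $K\ge2c_*$ we have $\varphi_K'\ge c_*$ outside that interval. Inside it, $\varphi_K'\uparrow\varphi'$ uniformly by Dini's theorem.

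Integrating the claim from $0$, where $\varphi_K(0)=\psi(0)$, gives
$$
\varphi_K(z)-(c_*-\delta)z\ \begin{cases}\ge\psi(x),&z\ge0,\\ \le\psi(-y),&z\le0.\end{cases}
$$
Therefore
$$
\mathbb E[A\varphi_K(\mu A)]\ge(c_*-\delta)\mu+\psi(-y)(p\,\mathbb EA_+-\mathbb EA_-)\ge(c_*-\delta)\mu .
$$
By the Gaussian Poincaré inequality, $\mathbb E(g^K(G)-g(G))^2\to0$ as $K\to\infty$. Since $c_*/\sqrt N=\Lambda_c(p)^{-1/2}$, it suffices to take $\delta$ small and $K$ large. ∎

### S3 Proof of Theorem 3.1

Choose $\beta$ in Lemma S3 so that $\Gamma=\beta\sqrt\Lambda>1$, and put $K'=K/\{\mathbb Eg^K(G)^2\}^{1/2}$. We have $\kappa_0>0$ because $\mathbb EA>0$. Bound the numerator in (8) by Lemma S3, and the denominator by Minkowski's inequality and the Lipschitz property. Inductively $\kappa_t>0$ and
$$
\frac{\kappa_{t+1}}{\sqrt{1-\kappa_{t+1}^2}}\ge\frac{\Gamma\kappa_t}{1+K'\lambda\kappa_t}.
$$
Since $1/u\le1+\sqrt{1-u^2}/u$ on $(0,1]$, this implies $1/\kappa_{t+1}\le1/(\Gamma\kappa_t)+1+K'\lambda/\Gamma$. Hence
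$$
\frac1{\kappa_L}\le\Gamma^{-L}\Big(1+\frac1{\sqrt S\,\mathbb EA}\Big)+\frac{\Gamma+K'\lambda}{\Gamma-1},
$$
which proves (i).

Soft thresholding of a unit-variance normal variable at level $\tau$ has risk at most $1+\tau^2$ at every mean (Donoho and Johnstone, 1994). At mean zero its risk is $\mathbb E(|G|-\tau)_+^2\le e^{-\tau^2/2}$. Thus
$$
\mathbb E(A_{L+1}-\lambda\kappa_LA)^2\le2\bar\omega\log(e/\bar\omega).
$$
The cosine $\varrho$ between $A$ and $A_{L+1}$ in $L^2$ therefore satisfies $\varrho^2\ge1-2\bar\omega\log(e/\bar\omega)/(\lambda\kappa)^2$. It is positive because soft thresholding is odd, nondecreasing and nonconstant. By (8), $\kappa_{L+1}^2=S\varrho^2/(1+S\varrho^2)\ge\varrho^2S/(1+S)$. ∎

### S4 Proof of Theorem 3.2

**Lemma S4.** *Let $\mathbf M=\boldsymbol\theta\mathbf b^\top+\mathbf Z\in\mathbb R^{d\times n}$, where all entries of $\boldsymbol\theta,\mathbf b,\mathbf Z$ are independent and $Z_{ij}\sim\mathcal N(0,1)$. Suppose the $\theta_i$ share a bounded law with mass $1-\omega>0$ at zero, and the $b_j$ share a bounded law with mass $1-\eta>0$ at zero. Define*
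$$
\mathcal A(t)=\frac{\mathbb E[\theta_1\theta_2e^{t\theta_1\theta_2}]}{1-\omega},\qquad \mathcal B(s)=\frac{\mathbb E[b_1b_2e^{sb_1b_2}]}{1-\eta}.
$$
*Let $s,t>0$ be such that $\zeta_1=t-n\mathcal B(s)$ and $\zeta_2=s-d\mathcal A(t)$ are positive. Then every polynomial $q$ of degree $D\le\zeta_1\zeta_2$ satisfies*
$$
(\mathbb E[b_1q(\mathbf M)])^2\le\mathcal B(s)\,\mathbb Eq(\mathbf M)^2 .
$$

*Proof. Step 1: a dual certificate.* We adapt the planted-submatrix certificate of Sohn and Wein (2025). Regard $\gamma\in\mathbb N^{d\times n}$ as a bipartite multigraph on rows and columns. Its vertex set $V(\gamma)$ consists of its non-isolated vertices and column $1$, the root. The orthonormal Hermite polynomials $\mathsf h_\gamma$ satisfy
$$
\mathbb E[\mathsf h_\gamma(\mathbf M)\mid\boldsymbol\theta,\mathbf b]=\frac{\prod_{ij}(\theta_ib_j)^{\gamma_{ij}}}{\sqrt{\gamma!}} .
$$
Let $I_\gamma$ indicate that all $\theta_i$ and $b_j$ indexed by $V(\gamma)$ vanish. Summing over connected $\gamma$ with at most $D$ edges, including the bare root, put
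$$
U=\sum_\gamma\mathbb E[b_1\mathsf h_\gamma(\mathbf M)]\;\mathsf h_\gamma(\mathbf Z)\,\frac{I_\gamma}{\mathbb EI_\gamma}.
$$

Fix a multigraph $\beta$ with at most $D$ edges, and let $\beta_0$ be its root component. When $I_\gamma=1$, we have $M_{ij}=Z_{ij}$ for every entry meeting $V(\gamma)$. The other entries of $\mathbf M$ are independent of these and of $I_\gamma$. By orthogonality, the term $\gamma$ contributes to $\mathbb E[U\mathsf h_\beta(\mathbf M)]$ only if the edges of $\beta$ meeting $V(\gamma)$ are exactly those of $\gamma$, that is, only if $\gamma=\beta_0$. Hence
$$
\mathbb E[U\mathsf h_\beta(\mathbf M)]=\mathbb E[b_1\mathsf h_{\beta_0}(\mathbf M)]\;\mathbb E\mathsf h_{\beta-\beta_0}(\mathbf M)=\mathbb E[b_1\mathsf h_\beta(\mathbf M)].
$$
So $\mathbb E[b_1q]=\mathbb E[Uq]$, and by Cauchy–Schwarz it remains to show $\mathbb EU^2\le\mathcal B(s)$.

Put $P_k=(\mathbb E\theta_1^k)^2/(1-\omega)$ and $Q_k=(\mathbb Eb_1^k)^2/(1-\eta)$. Then $\mathcal A(t)=\sum_kP_{k+1}t^k/k!$, and similarly for $\mathcal B$. Orthogonality gives
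$$
\mathbb EU^2=\sum_\gamma\frac1{\gamma!}\prod_{\text{rows }i\in V(\gamma)}P_{\deg i}\prod_{\text{columns }j\in V(\gamma)}Q_{\deg j+1\{j=1\}} .
$$

*Step 2: reduction to trees.* Write $\gamma=T+\gamma'$ with $T$ a spanning tree, so that $\gamma!\ge\gamma'!$. Fix $T$, and consider the $\gamma'$ on $V(T)$ with $m$ edges and prescribed degrees $(e_v)$. Comparing coefficients in $\exp(\sum_ix_i\sum_jy_j)$ shows that the sum of $1/\gamma'!$ over them is $m!/\prod_ve_v!$.

Now $m!\le D^m\le\zeta_1^m\zeta_2^m$, and the row degrees and the column degrees each sum to $m$. Summing freely over the $e_v$ therefore bounds $\mathbb EU^2$ by the total weight of trees rooted at column $1$, with the following vertex weights. A row or column with $k$ children has weight, respectively,
$$
\tilde P_{k+1}=\sum_{l\ge0}P_{k+1+l}\frac{\zeta_1^l}{l!},\qquad \tilde Q_{k+1}=\sum_{l\ge0}Q_{k+1+l}\frac{\zeta_2^l}{l!}.
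$$

*Step 3: summing the trees.* Let $R_l$ and $C_l$ be the total weights of trees of height at most $l$ rooted at a given row and a given column, with $R_{-1}=C_{-1}=0$. Allowing subtrees to overlap only increases these sums, so
$$
R_l\le\sum_k\tilde P_{k+1}\frac{(nC_{l-1})^k}{k!}=\mathcal A(nC_{l-1}+\zeta_1),\qquad C_l\le\mathcal B(dR_{l-1}+\zeta_2).
$$
By induction, $R_l\le\mathcal A(t)$ and $C_l\le\mathcal B(s)$ for all $l$. ∎

*Proof of (i).* Choose $\eta>0$ with $\Lambda N/(x+py)^2\le1-5\eta$. Apply Lemma S4 with
$$
\mathbf M=\sqrt n\,\mathbf X,\qquad \boldsymbol\theta=\lambda\mathbf a/\sqrt n,\qquad t=n\mu^2/\lambda^2,\qquad s=(1-3\eta)\mu^2/\lambda^2 .
$$
For an independent copy $A'$ of $A$, (6) gives $\mathbb E[AA'e^{\mu^2AA'}]=\mu^2N/(x+py)^2$. For small $\omega$ and large $n$, it follows that
$$
d\mathcal A(t)=\frac{d\lambda^2}{n}\,\frac{\mathbb E[AA'e^{\mu^2AA'}]}{1-\omega}\le(1-4\eta)\frac{\mu^2}{\lambda^2},\qquad \mathcal B(s)=\frac{\eta\sinh(s/\eta)}{1-\eta}\le(1-\eta)\frac{\mu^2}{\lambda^2}. \tag{10}
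$$
Thus $\zeta_1\zeta_2\ge\eta^2n\mu^4/\lambda^4=c\omega^2n$ and $\mathcal B(s)\le C\omega$. The lemma applies equally to each column. Summing over columns with Cauchy–Schwarz proves (i).

*Proof of (ii).* Let $|\nu|\le\mu$. A Gaussian change of measure and Cauchy–Schwarz give
$$
(\mathbb E[Ag_t(\nu A+G)])^2=\big(\mathbb E[g_t(G)Ae^{\nu AG-\nu^2A^2/2}]\big)^2\le\mathbb Eg_t(G)^2\;\mathbb E[AA'e^{\nu^2AA'}].
$$
The last factor is a power series in $\nu^2$ with nonnegative coefficients. Also $\mathbb Eg_t(\nu A+G)^2\ge(1-\omega)\mathbb Eg_t(G)^2$. By (8) and the limit of (10), $|\lambda\kappa_t|\le\mu$ implies $|\lambda\kappa_{t+1}|\le\mu$. The same calculation for a constant function gives $\lambda\kappa_0\le\mu$. ∎

### S5 Proof of Theorem 3.3: the estimator

Put $\boldsymbol\theta=\lambda\mathbf a/\sqrt n$, so that $\|\boldsymbol\theta\|^2\to S$. Let $\ell=\log(1/\Lambda)$, and for $t,z\ge0$ define
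$$
h(t)=t-\log(1+t),\qquad \mathcal E(z)=h^{-1}(zh(S)),\qquad J=\int_0^1\sqrt{\mathcal E'(z)}\,dz,\qquad \omega_*=\frac{h(S)}{2\alpha\ell}.
$$
Substituting $t=\mathcal E(z)$ gives
$$
J\sqrt{h(S)}=\int_0^S\sqrt{\frac t{1+t}}\,dt=\sqrt{S(1+S)}-\operatorname{arsinh}\sqrt S .
$$
So (7) states that $\mathcal R_p^2\sim r^2J^2\omega_*$.

We record some elementary facts. Since $h'$ is concave and vanishes at zero, $h(\gamma t)\le\gamma^2h(t)$ for $\gamma\ge1$, and $h(S)\ge Sh'(S)/2$. The function $\mathcal E$ is increasing and concave. On $(0,1]$ it satisfies $\mathcal E(z)\ge zS$ and $\mathcal E'\ge S/2$. With Cauchy–Schwarz this yields, for $0<\delta<1$,
$$
S/2\le J^2\le S,\qquad \int_0^\delta\sqrt{\mathcal E'}\le\sqrt{\delta S}\le\sqrt{2\delta}\,J. \tag{11}
$$
For $S\le\bar S$ we have $h(S)\asymp S^2=\alpha\Lambda$. Hence, as $\Lambda\to0$,
$$
\omega_*\asymp\Lambda/\ell,\qquad \log(1/\omega_*)\sim\ell,\qquad \alpha\omega_*\asymp S^2/\ell. \tag{12}
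$$

Fix $\delta\le1/4$ with $1/\delta$ an integer. Take $\varepsilon\in(0,1)$ such that
$$
2\alpha\varepsilon\log\frac{3e}{\delta^2\varepsilon}<(1-2\delta)^4h(S). \tag{13}
$$
Every sufficiently small $\varepsilon$ qualifies. By (12), so does $\varepsilon=(1-2\delta)^5\omega_*$ when $\Lambda$ is small.

**The estimator.** Run Algorithm 1 with a uniformly random set $H$ of size $m=\lceil n^{2/3}\rceil$. Let $\tilde{\mathbf X}_0$ and $\tilde{\mathbf X}_H$ consist of the columns outside and inside $H$, and put $\mathbf e=\mathbf 1/\sqrt d$. Search for $z\in\{\delta,2\delta,\dots,1\}$ and a unit vector $\mathbf w$ with at most $z\varepsilon d$ nonzero entries such that
$$
\|\tilde{\mathbf X}_0^\top\mathbf w\|^2\ge1+(1-\delta)\mathcal E(z).
$$
If there is none, output $\tilde{\mathbf X}^\top\mathbf e$. Otherwise select one using $\tilde{\mathbf X}_0$ alone, and output $\mathrm{sign}(\hat\xi)\tilde{\mathbf X}^\top\mathbf w$, where
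$$
\hat\xi=\frac nm\,\mathbf w^\top\tilde{\mathbf X}_H\tilde{\mathbf X}_H^\top\mathbf e-\langle\mathbf w,\mathbf e\rangle .
$$

*Step 1: the noise level.* For each grid point $z$, take a $\delta$-net of the unit sphere on every support of size $\lfloor z\varepsilon d\rfloor$. These nets have at most $\{3e/(\delta^2\varepsilon)\}^{z\varepsilon d}$ points in total. For a fixed unit vector, the chi-square Chernoff bound gives
$$
\mathbb P\big(\big|\|\mathbf W^\top\mathbf w\|^2-1\big|\ge(1-2\delta)^2\mathcal E(z)\big)\le2\exp\{-\tfrac n2(1-2\delta)^4zh(S)\}.
$$
Passing from a net to the sphere costs a factor $(1-2\delta)^{-1}$. By (13), with probability tending to one, all candidate pairs $(z,\mathbf w)$ satisfy
$$
\|\mathbf W^\top\mathbf w\|^2\le1+(1-2\delta)\mathcal E(z). \tag{14}
$$

*Step 2: a successful search is accurate.* Put $\xi=\langle\boldsymbol\theta,\mathbf w\rangle$, so that $\mathbf X^\top\mathbf w=\xi\mathbf b/\sqrt n+\mathbf W^\top\mathbf w$. By Lemma S1, $\|\mathbf X^\top\mathbf w\|^2\ge1+(1-\delta)\mathcal E(z)-o_P(1)$. The component of $\mathbf X^\top\mathbf w$ orthogonal to $\mathbf b$ is bounded by (14). Therefore
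$$
\cos^2(\mathbf X^\top\mathbf w,\mathbf b)\ge\frac{\delta^2S}{1+S}-o_P(1).
$$
Moreover,
$$
\frac{2\xi\langle\mathbf X^\top\mathbf w,\mathbf b\rangle}{\sqrt n}\ge\|\mathbf X^\top\mathbf w\|^2-\|\mathbf W^\top\mathbf w\|^2\ge\delta^2S-o_P(1).
$$
So, with probability tending to one, $\xi$ is bounded away from zero and has the sign of $\langle\mathbf X^\top\mathbf w,\mathbf b\rangle$.

Given $H$, the vector $\mathbf w$ is independent of the noise in the held-out columns. Also $\sqrt{n/m}\,\|\tilde{\mathbf X}-\mathbf X\|=o_P(1)$, and $m^{-1}\sum_{j\in H}b_j^2\to1$ in probability by (B2) and Chebyshev's inequality. The law of large numbers gives $\hat\xi=\xi\sqrt S\,\mathbb EA+o_P(1)$. As $\mathbb EA>0$, the output has the correct sign with probability tending to one.

*Step 3: if the search can fail, averaging is accurate.* Let $F(z)$ be the limiting sum of the $\lfloor z\varepsilon d\rfloor$ largest $\theta_i^2$, with $F=S$ for $z\ge1/\varepsilon$. Then $F$ is concave and
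$$
\int_0^\infty\sqrt{F'}=\sqrt{S/\varepsilon}\;\mathbb E|A| .
$$
If $F(z)\ge\mathcal E(z)$ at a grid point, the normalized restriction $\mathbf w$ of $\boldsymbol\theta$ to those entries has $\|\tilde{\mathbf X}_0^\top\mathbf w\|^2\to1+F(z)$. The search then succeeds with probability tending to one.

Otherwise $F(z)\le\mathcal E(\min(1,z+\delta))$ for all $z\ge0$. For each $u>0$,
$$
\int_0^\infty\min(F',u)=\inf_z\{uz+S-F(z)\}\ge\inf_z\Big\{uz+\int_{\min(1,z+\delta)}^1\mathcal E'\Big\}\ge\int_\delta^1\min(\mathcal E',u).
$$
Integrate this using $\sqrt t=\frac14\int_0^\infty\min(t,u)u^{-3/2}du$. By (11), we get $\int\sqrt{F'}\ge(1-\sqrt{2\delta})J$. Together with (B4), this gives
$$
S(\mathbb EA)^2\ge Q_1:=r^2\varepsilon J^2(1-\sqrt{2\delta})^2 .
$$
By (8) with $t=0$, the average has a positive limiting cosine whose square is at least $Q_1/(1+Q_1)$.

Combining the cases,
$$
\mathcal R_p\ge\min\Big\{\frac{\delta^2S}{1+S},\ \frac{Q_1}{1+Q_1}\Big\}^{1/2}>0 .
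$$
For $\varepsilon=(1-2\delta)^5\omega_*$ we have $Q_1=o(S)$ as $\Lambda\to0$, so the second term is the smaller. Letting $\Lambda\to0$ and then $\delta\to0$ proves that (7) is attained.

### S6 Proof of Theorem 3.3: the converse

Fix $\delta\in(0,1/2)$, and put $\omega=(1+2\delta)\omega_*$ and $k=\alpha\omega n$. Below, $\Lambda$ is small in terms of $(\delta,\bar S,p)$ only, and $n\to\infty$ first.

Let $\mathcal E_\delta\le\mathcal E$ be the continuous function that vanishes at zero, is linear on $[0,\delta]$, equals $\mathcal E$ on $[\delta,1]$, and is constant afterwards. On $(0,1)$ its slope lies in $[S/2,S/\delta]$. Independently, draw $b_j\sim\mathcal N(0,1)$, uniform variables $U_i$ on $[0,1]$, and signs $\varsigma_i$ with mean $r$. Set
$$
a_i=\varsigma_i\sqrt{\frac{\mathcal E_\delta'(U_i/\omega)}{S\omega}},\qquad\text{so that}\qquad \theta_i=\varsigma_i\sqrt{\frac{\mathcal E_\delta'(U_i/\omega)}k}.
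$$
Taking initial segments of infinite sequences, the parameters belong to $\mathcal C_p$ almost surely. By (11),
$$
0<Q:=S(\mathbb EA)^2=r^2\omega\Big(\int_0^1\sqrt{\mathcal E_\delta'}\Big)^2\le r^2\omega J^2(1+\sqrt{2\delta})^2. \tag{15}
$$

Let $(\boldsymbol\theta',\mathbf b')$ be a draw from the posterior given $\mathbf X$, and put $V=\langle\boldsymbol\theta,\boldsymbol\theta'\rangle$. We first show that
$$
\mathbb P(|V|>(1+\delta)Q)\to0. \tag{16}
$$
We use a truncated second moment, as in Butucea and Ingster (2013) and Perry et al. (2018).

Given $\boldsymbol\theta$, the columns of $\sqrt n\,\mathbf X$ are independent $\mathcal N(0,\mathbf I+\boldsymbol\theta\boldsymbol\theta^\top)$. The likelihood ratio against pure noise is
$$
\mathcal L_{\boldsymbol\theta}=(1+\|\boldsymbol\theta\|^2)^{-n/2}\exp\Big\{\frac n2\,\frac{\|\mathbf X^\top\boldsymbol\theta\|^2}{1+\|\boldsymbol\theta\|^2}\Big\}.
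$$
Under $\mathbb P_0$, let $\mathbf X$ be pure noise and let $\boldsymbol\theta,\boldsymbol\theta'$ be independent prior draws. The actual law of $(\boldsymbol\theta,\boldsymbol\theta',\mathbf X)$ has $\mathbb P_0$-density $\mathcal L_{\boldsymbol\theta}\mathcal L_{\boldsymbol\theta'}/\bar{\mathcal L}$, where $\bar{\mathcal L}$ is the prior average of $\mathcal L_{\boldsymbol\theta}$. Since $\mathbb P(\bar{\mathcal L}<1/n)\le1/n$, every event $\mathcal H$ satisfies
$$
\mathbb P(\mathcal H)\le n^{-1}+n\,\mathbb E_0[\mathcal L_{\boldsymbol\theta}\mathcal L_{\boldsymbol\theta'}1_{\mathcal H}]. \tag{17}
$$

*Step 1: small overlaps.* Consider the event $(1+\delta)Q<|V|\le\tau S$, for a constant $\tau\le\min\{1,1/(2\bar S)\}$ to be chosen. A Gaussian integral gives
$$
\mathbb E_0[\mathcal L_{\boldsymbol\theta}\mathcal L_{\boldsymbol\theta'}\mid\boldsymbol\theta,\boldsymbol\theta']=(1-V^2)^{-n/2}\le e^{nV^2}.
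$$
Under $\mathbb P_0$, $V$ is a sum of $d$ independent terms, each bounded by $S/(\delta k)$ and nonzero with probability $\omega^2$. Its mean tends to $Q$. Put $\phi(u)=(1+u)\log(1+u)-u$. For large $n$ and all $z$ with $S\omega z\ge(1+\delta)Q$, Bennett's inequality gives
$$
\mathbb P_0(|V|\ge S\omega z)\le2e^{-d\omega^2\phi(\delta^2z/3)}\le2e^{-c_1n\alpha\omega^2z\log(1+z)},
$$
where $c_1>0$ depends only on $\delta$. The part of the event with $S\omega z\le|V|\le2S\omega z$ therefore contributes at most
$$
2\exp\big\{n\alpha\omega^2z\,[\,4\Lambda z-c_1\log(1+z)\,]\big\}
$$
to the expectation in (17).

At $z=\tau/\omega$, (12) gives $\Lambda z\le C\tau\ell$ and $\log(1+z)\sim\ell$. So for a small constant $\tau=\tau(\delta,\bar S)$ and small $\Lambda$, the bracket is negative there. By convexity it is negative on all of $(0,\tau/\omega]$. The number of dyadic ranges does not depend on $n$, so the total is exponentially small in $n$.

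*Step 2: large overlaps.* Let $I$ be the support of $\boldsymbol\theta$, and write $\mathbf X_I$ for the corresponding rows. Let $\mathcal G$ be the event that $|I|\le2k$ and
$$
\|\boldsymbol\theta_T\|^2\le\mathcal E(|T|/k)+\Delta\ \text{ for all }T\subseteq I,\qquad \|\mathbf X_I\mathbf X_I^\top-\mathbf I-\boldsymbol\theta_I\boldsymbol\theta_I^\top\|\le\Delta,
$$
where $\Delta=C_1(\bar S)\sqrt{\alpha\omega}=O(S/\sqrt\ell)$.

We have $\mathbb P(\mathcal G)\to1$. For the conditions on $\boldsymbol\theta$, the Glivenko–Cantelli theorem shows that the $j$ largest $\theta_i^2$ sum to $\mathcal E_\delta(j/k)+o_P(1)$, uniformly in $j$. For the last condition, whiten $\mathbf X_I$ and use the following bound. If $j\le n$, the singular values of a $j\times n$ matrix of independent $\mathcal N(0,1/n)$ entries lie within $\sqrt{j/n}+u$ of $1$ with probability at least $1-2e^{-nu^2/2}$ (Davidson and Szarek, 2001).

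Suppose $|V|>\tau S$, and let $T$ be the intersection of the two supports. Then $|T|\ge\tau\delta k$. Given $\boldsymbol\theta$ and $\boldsymbol\theta'$, the factor $\mathcal L_{\boldsymbol\theta}1_{\mathcal G}$ depends only on $\mathbf X_I$. Integrating out the other rows replaces $\mathcal L_{\boldsymbol\theta'}$ by $\mathcal L_{\boldsymbol\theta'_T}$.

On $\mathcal G$ we have $\|\mathbf X_T\|^2\le1+t$, where $t=\mathcal E(|T|/k)+2\Delta$. Therefore
$$
\log\mathcal L_{\boldsymbol\theta'_T}\le\frac n2\sup_{u\ge0}\Big\{\frac{u(1+t)}{1+u}-\log(1+u)\Big\}=\frac n2h(t).
$$
Since $\mathcal E(|T|/k)\ge\tau\delta S$, we have $t=(1+O(\ell^{-1/2}))\,\mathcal E(|T|/k)$. For small $\Lambda$, it follows that
$$
\frac n2h(t)\le\big(1+O(\ell^{-1/2})\big)\frac{|T|\,\ell}{1+2\delta}\le\frac{|T|\log(1/\omega)}{1+\delta}.
$$
There are at most $2^{2k}$ sets $T\subseteq I$, and each lies in the support of $\boldsymbol\theta'$ with prior probability $\omega^{|T|}$. Hence
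$$
\mathbb E_0\big[\mathcal L_{\boldsymbol\theta}\mathcal L_{\boldsymbol\theta'}1_{\mathcal G}1\{|V|>\tau S\}\big]\le2^{2k}\,\omega^{\tau\delta^2k/(1+\delta)} .
$$
For small $\Lambda$ this is exponentially small in $n$. With Step 1 and (17), this proves (16).

*Step 3: from loadings to risks.* Let $\mathbf M=\sqrt n\,\mathbf X=\boldsymbol\theta\mathbf b^\top+\sqrt n\,\mathbf W$ and $\bar{\mathbf b}=\mathbb E[\mathbf b\mid\mathbf M]$. Differentiating the posterior gives
$$
\frac{\partial\bar b_j}{\partial M_{ij}}=\mathbb E[\theta_i'b_j'(b_j'-\bar b_j)\mid\mathbf M],
$$
which has polynomial growth because $\boldsymbol\theta$ is bounded. Gaussian integration by parts in each $b_j$ and Cauchy–Schwarz yield
$$
\mathbb E\|\bar{\mathbf b}\|^2=\mathbb E\langle\mathbf b,\bar{\mathbf b}\rangle=\mathbb E[V\langle\mathbf b',\mathbf b'-\bar{\mathbf b}\rangle]\le\big(n\,\mathbb E[V^2\|\mathbf b'\|^2]\big)^{1/2}.
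$$
The variable $V$ is bounded uniformly in $n$, and $\mathbf b'$ is marginally standard normal. By (16), the right side is at most $n\{(1+\delta)Q+o(1)\}$. Since $\|\mathbf b\|/\sqrt n\to1$ in $L^1$, every estimator satisfies
$$
\mathbb E\cos(\hat{\mathbf b},\mathbf b)\le(\mathbb E\|\bar{\mathbf b}\|^2/n)^{1/2}+o(1)\le\sqrt{(1+\delta)Q}+o(1).
$$
By Fatou's lemma, the lower limit of its expected accuracy obeys the same bound along some deterministic sequence in $\mathcal C_p$. With (15),
$$
\mathcal R_p^2\le(1+\delta)(1+2\delta)(1+\sqrt{2\delta})^2\,r^2J^2\omega_* .
$$
Letting $\Lambda\to0$ and then $\delta\to0$ completes the proof. ∎
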